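# Continuous approximation in $L_q$, $q<\infty$, with the accuracy of sets of bounded pseudo-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The width $\rho_n(F,L_q)$ of Maiorov and Ratsaby is the least error with which $F$ can be approximated by a set of pseudo-dimension at most $n$. Unlike the Alexandrov width $a_N(F,L_q)$, it allows the approximant to depend discontinuously on the target. We prove that for finite $q$ this freedom can always be exchanged for polynomially many parameters. If $1<q<\infty$ and $F\subset L_q$ is compact, then $a_N(F,L_q)\le(2+\varepsilon)\rho_n(F,L_q)$ as soon as $N\ge C(q,\varepsilon)n^2\log^6(2n)$. For $q=1$ the same holds with the factor $8+\varepsilon$. No convexity or uniform boundedness is assumed, and for subsets of $l_q^m$ nothing depends on $m$. The proof combines a martingale inequality for VC classes with a general position argument that repeatedly halves the dimension of a polyhedron.

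## 1. Introduction

Throughout, $(X,\mu)$ is a $\sigma$-finite measure space and $L_q=L_q(X,\mu)$ has the norm $\|\cdot\|_q$. Counting measure on $m$ points gives $l_q^m$. We write $q'=q/(q-1)$, $|x|$ for the Euclidean norm, and $dist(F,H)=\sup_{f\in F}\inf_{h\in H}\|f-h\|_q$. A *polyhedron* is a finite union of closed simplices. The letters $C,c$ denote positive constants which depend at most on $q$, unless other arguments are shown.

**Definition 1** (*Pseudo-dimension*). For a class $H$ of real functions on $X$, $\dim_p(H)$ is the largest $n$ for which there are $x_1,\dots,x_n\in X$ and $y_1,\dots,y_n\in\mathbb R$ such that every subset of $\{1,\dots,n\}$ has the form $\{i:h(x_i)>y_i\}$ with $h\in H$. For $\{0,1\}$-valued classes this is the *VC-dimension*.

**Definition 2** (*Alexandrov width*). For a compact set $F\subset L_q$ let
$$a_N(F,L_q)=\inf_{S,M}\ \sup_{f\in F}\|f-M(S(f))\|_q ,$$
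where $S:F\to\mathbb R^N$ and $M:\mathbb R^N\to L_q$ are continuous.

This quantity is also known as the manifold width [6]. Alexandrov's original definition uses continuous maps into $N$-dimensional polyhedra, and our construction for $q>1$ provides such maps as well.

A curve can pass arbitrarily close to every point of a compact set, so a non-linear width must do more than count parameters. The classical remedy is topological: the parameters must depend continuously on the target. This is a real restriction. Continuous best and near-best selections exist only under strong conditions on the approximating set [11], and deep networks of a given size achieve better rates when their weights may be chosen discontinuously [20].

Maiorov and Ratsaby [13] study a combinatorial remedy. They bound the pseudo-dimension of the approximating set and leave the selection free, and they put this freedom forward as an advantage over the Alexandrov width. Here we ask how large that advantage can be. We show that, for compact sets and finite $q$, a continuous method attains the same error up to an absolute factor with $O(n^2\log^6(2n))$ parameters.

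## 2. The $\rho_n$ width and continuous selection

**Definition 3** (*$\rho_n$-width*). For $F\subset L_q$ let $\rho_n(F,L_q)=\inf_H dist(F,H)$, where $H$ ranges over the classes of $q$-integrable functions with $\dim_p(H)\le n$.

This is the width denoted by $\rho_n^P$ in [13], where its order is found for the balls of $l_p^m$ with $m\ge Cn$. It has since been estimated for Sobolev classes [14], classes of mixed smoothness [7] and classes of convex functions [12]. For Sobolev classes the order agrees with that of $a_n$ [6]. However, the two widths are computed separately, with lower bounds coming from Haussler's packing theorem [9] and from the Borsuk–Ulam theorem respectively.

Less is known for general sets. Malykhin [15] showed that in the uniform norm $\rho_n$ is not controlled by the size of inscribed coordinate cubes. Chornomaz, Moran and Waknine [4] compare the VC-dimension with a dimension of Borsuk–Ulam type, in a setting which also corresponds to the uniform norm.

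The closest result for finite $q$ is due to Cohen, DeVore, Petrova and Wojtaszczyk [5]. In a Hilbert space $a_{26n}\le3e_n$, even with Lipschitz maps, where $e_n$ is the error of approximation by $2^n$ points. Together with [9] this treats sets lying within $\delta$ of a class of pseudo-dimension $n$ that is bounded by $1$ on a probability space. It gives error $C\delta$ in $L_2$ with $Cn\log(2/\delta)$ parameters. Entropy cannot give a number of parameters depending on $n$ alone: the $m$ coordinate vectors have pseudo-dimension one, yet $m$ balls of radius $1/3$ are needed to cover them. We know of no earlier inequality $a_N\le C\rho_n$ for general compact sets with any $N$ depending only on $n$ and $q$.

## 3. Statement of results

The first theorem compresses a neighborhood of a class of small pseudo-dimension into a polyhedron of small dimension, while hardly increasing the distance to any nearby member of the class. Everywhere $n\ge1$.

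**Theorem 1.** *Let $1<q<\infty$ and $\varepsilon,R>0$. Let $H\subset L_q$ be finite with $\dim_p(H)\le n$, and let $F\subset L_q$ be compact with $dist(F,H)\le R$. There is a continuous map $\Phi$ from $F$ into a polyhedron in $L_q$ of dimension at most $C(q,\varepsilon)n^2\log^6(2n)$ such that*
$$\|\Phi(f)-h\|_q\le\|f-h\|_q+\varepsilon R$$
*whenever $f\in F$, $h\in H$ and $\|f-h\|_q\le R$.*

From it we derive our main result.

**Theorem 2.** *Let $1\le q<\infty$, $\varepsilon>0$ and $N\ge C(q,\varepsilon)n^2\log^6(2n)$. For every compact $F\subset L_q$,*
$$a_N(F,L_q)\le(2+\varepsilon)\,\rho_n(F,L_q)\quad\text{if }1<q<\infty,$$
*and*
$$a_N(F,L_q)\le(8+\varepsilon)\,\rho_n(F,L_q)\quad\text{if }q=1 .$$

The unit ball of an $n$-dimensional subspace shows that $N\ge n$ is necessary. We do not know whether $N=O(n)$ suffices. We claim no modulus of continuity and nothing for $q=\infty$. There is no reverse inequality, since the set $\{-1,1\}^m$ has $a_1=0$, while its $\rho_n$-width in $l_1^m$ is at least $m/16$ for $m\ge Cn$ [13].

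Theorem 2 turns topological obstructions into lower bounds for discontinuous approximation.

**Corollary 1.** *Let $1\le q<\infty$ and $F\subset L_q$. Suppose that a continuous map $\varphi$ from the $N$-sphere into $F$ satisfies $\|\varphi(z)-\varphi(-z)\|_q\ge2r$ for all $z$. If $N\ge Cn^2\log^6(2n)$, then $\rho_n(F,L_q)\ge r/9$.*

Theorem 1 also applies to convex hulls.

**Corollary 2.** *Let $H$ lie in the unit ball of $L_2$ and have $\dim_p(H)\le n$. If $F$ is a compact subset of its closed convex hull and $N\ge C(\varepsilon)n^2\log^6(2n)$, then $a_N(F,L_2)\le\varepsilon$.*

## 4. Proofs of the results

The pseudo-dimension does not increase when the values at each point are composed with a monotone function, which may depend on the point. Adding one function increases it by at most one. We also use two standard facts about a class of VC-dimension at most $n$.

* It has at most $(1+r)^n$ patterns on $r$ points (Sauer [17]).
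* For $0<\theta<1$, every finite list of points has a sublist of size at most $Cn\theta^{-1}\log(e/\theta)$ such that two members of the class which agree on the sublist differ on at most a fraction $\theta$ of the list. This is the $\varepsilon$-net theorem [2, 10] applied to symmetric differences.

### 4.1. Proof of Theorem 1

Four lemmas are needed. The first three produce a continuous field of directions almost orthogonal to a class of small pseudo-dimension. The fourth uses such a field to move a polyhedron off a skeleton of a fine grid, after which rounding halves its dimension.

For an integer $k\ge3$ put
$$\kappa=\frac{n\log^3k}{\sqrt k},\qquad \alpha=\kappa^{1/(3q)} .$$
We always assume $\kappa\le1$, so that $n\le k$.

Sums of random signs at adaptively chosen points are in general governed by the Littlestone dimension [1, 16], which can be infinite when the VC-dimension is one. The first lemma shows that the VC-dimension suffices if each increment is spread over many directions.

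**Lemma 1.** *Let $\mathcal A$ be a $\{0,1\}$-valued class of VC-dimension at most $n$, and let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{-1,1\}^k$. Suppose that the point $x_t$ and the $T\times k$ matrix $A_t$ depend only on $\xi_1,\dots,\xi_{t-1}$. Suppose also that $A_t$ has operator norm at most $k^{-1/2}$ and that its rows with index $s>t-3$ vanish. Then $y=\sum_tA_t\xi_t$ satisfies*
$$\mathbb E\max_{h\in\mathcal A}\sum_{s=1}^Ty_sh(x_s)\le C\kappa T .$$

**Proof.** We may take $T$ to be a power of $2$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Let $h$ be a maximizer, regarded as the random vector $(h(x_s))_s$.

*Cells and phases.* Partition the pairs $(s,t)$ with $t-s\ge3$ into cells $Q=B_Q\times I_Q$ as follows. For each pair take the longest dyadic intervals $B_Q\ni s$ and $I_Q\ni t$, of a common length $|Q|$, such that $I_Q=B_Q+\Delta|Q|$ with $\Delta\ge3$. Then $\Delta\in\{3,4,5\}$. Put $J_Q=B_Q+|Q|$ and $\tau_Q=\max I_Q$.

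For $t\in I_Q$, let $v_Q(t)$ be the sum of the squared entries in the rows $B_Q$ of the matrices $A_{t'}$ with $t'\in I_Q$ and $t'\le t$. Fix $\delta\in2^{\mathbb Z}$. The *phase* of $Q$ consists of the $t\in I_Q$ with
$$\delta^2|Q|<v_Q(t)\le4\delta^2|Q|.$$
Call $Q$ *active* if its phase is not empty, and let $1_Q$ be the indicator of this event. Let $\sigma_Q$ be the time just before the phase, with $\sigma_Q=\tau_Q$ for inactive $Q$. Since $A_t$ is known at time $t-1$, $\sigma_Q$ is a stopping time.

Let $u_Q$ be the restriction to $B_Q$ of the sum of $A_t\xi_t$ over the phase. We have to bound $\sum_\delta E_\delta$, where $E_\delta=\sum_Q\mathbb E\langle u_Q,h\rangle$.

Put $\beta=\min(k^{-1/2},2\delta)$ and $\ell=\log(2n/\beta)$. The squared entries of each $A_t$ sum to at most $1$, so
$$\sum_Q\mathbb E|u_Q|^2\le T,\qquad \sum_Q|Q|1_Q\le T\delta^{-2}\le4T\beta^{-2}. \tag{1}$$
Also $\mathbb E[u_Q\mid\mathcal F_{\sigma_Q}]=0$. Applying $\mathbb Ee^{\langle z,\xi_t\rangle}\le e^{|z|^2/2}$ at each time of the phase gives
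$$\mathbb E\big[e^{\langle a,u_Q\rangle}\mid\mathcal F_{\sigma_Q}\big]\le e^{\beta^2|Q||a|^2/2}. \tag{2}$$

By (1) and the Cauchy–Schwarz inequality, $E_\delta\le T/\delta$. Hence the terms with $\delta>\sqrt k$ contribute at most $2T/\sqrt k$. We shall prove that
$$E_\delta\le C\beta n\ell^2T. \tag{3}$$
This suffices. There are $O(\log k)$ values of $\delta\le\sqrt k$ with $\beta=k^{-1/2}$, and the sum of (3) over the smaller $\delta$ is $O(Tnk^{-1/2}\log^2k)$.

*Labels.* For each $Q$ choose at most $r=\lceil Cn\beta^{-5}\rceil$ indices in $B_Q$ such that two members of $\mathcal A$ which agree at the corresponding points differ at no more than $\beta^4|Q|$ indices of $B_Q$. Number the patterns on the chosen points by positive integers $z\le K=(1+r)^n$. For each pattern choose a representative $h_{Q,z}\in\{0,1\}^{B_Q}$ from $\mathcal A$. All these choices depend only on $(x_s)_{s\in B_Q}$.

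Let $W_Q$ be the number of the pattern of $h$ if $Q$ is active. Otherwise let $W_Q=0$, and put $h_{Q,0}=0$. By (1),
$$\sum_Q\mathbb E\langle u_Q,h-h_{Q,W_Q}\rangle\le2\beta T. \tag{4}$$

Let $L=\lceil C_0\ell\rceil\ge2$, with $C_0$ a large absolute constant. Divide the cells into $3L$ families according to $\Delta$ and to $\log_2|Q|$ modulo $L$. From now on we work within one family.

Write $Q\prec Q'$ if $J_Q\subsetneq J_{Q'}$. In that case $|Q|\le|Q'|/4$, and therefore $\tau_Q<\min I_{Q'}$. Put $W^Q=(W_{Q'})_{Q'\succ Q}$. Let $e_Q$ be the Shannon entropy of $W_Q$ conditional on $\mathcal F_{\sigma_Q}$ and $W^Q$. Let $\theta_Q\le2$ be the $l_1$-distance between the conditional laws of $W^Q$ given $\mathcal F_{\sigma_Q}$ and given $\mathcal F_{\tau_Q}$. We claim that
$$\mathbb E\langle u_Q,h_{Q,W_Q}\rangle\le2\beta|Q|e_Q+|Q|^{1/2}\,\mathbb E\big(|u_Q|\theta_Q\big), \tag{5}$$
$$\sum_Q|Q|e_Q\le Cn\ell T, \tag{6}$$
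$$\sum_Q|Q|\,\mathbb E\theta_Q\le\beta^2T. \tag{7}$$
Given these, (1) and Cauchy–Schwarz bound the sum of (5) over the family by $C\beta n\ell T$. Summing over the families and adding (4) proves (3).

*Proof of (5).* Condition on an atom of $\mathcal F_{\sigma_Q}$ on which $Q$ is active. Let $p(z|w)$ be the conditional law of $W_Q$ given $W^Q=w$. With $b=\beta|Q|$ define
$$\Xi(u,w)=b\log\sum_zp(z|w)\,e^{\langle u,h_{Q,z}\rangle/b}.$$
Then $|\Xi(u,w)|\le|Q|^{1/2}|u|$ and
$$\langle u_Q,h_{Q,W_Q}\rangle\le\Xi(u_Q,W^Q)+b\log\frac1{p(W_Q|W^Q)} .$$
The last term contributes $be_Q$ to the expectation.

In the expectation of $\Xi(u_Q,W^Q)$, first condition on $\mathcal F_{\tau_Q}$, which determines $u_Q$. Then replace the resulting law of $W^Q$ by its law given $\mathcal F_{\sigma_Q}$. This costs at most $|Q|^{1/2}|u_Q|\theta_Q$ and allows us to treat $w$ as fixed. Let $z_0$ maximize $p(\cdot|w)$. Subtracting $\langle u_Q,h_{Q,z_0}\rangle$, which has mean zero, and using Jensen's inequality and (2), we get
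$$\mathbb E\,\Xi(u_Q,w)\le b\log\big(1+(e^{1/2}-1)(1-p(z_0|w))\big)\le b\big(1-p(z_0|w)\big).$$
The quantity $1-p(z_0|w)$ is at most the entropy of $p(\cdot|w)$. Averaging gives (5).

*Proof of (6).* Fix $t$. The cells with $t\in J_Q$ form a chain. Let $\nu_t$ be the number of its active members, and let $\mathcal G$ be generated by $x_1,\dots,x_t$ and the indicators $1_Q$ along the chain.

For every $Q$ in the chain, $\mathcal G$ is determined by $\mathcal F_{\sigma_Q}$ and $W^Q$. Indeed, the points and the indicators of $Q$ and of the smaller cells are known at time $\sigma_Q$, and the remaining indicators are functions of $W^Q$. By the chain rule, $\sum_{Q:t\in J_Q}e_Q$ is therefore at most the entropy of all the labels of the chain given $\mathcal G$. By Sauer's lemma this is at most $n\,\mathbb E\log(1+r\nu_t)$. Now sum over $t$, using concavity and $\sum_t\nu_t\le4T\beta^{-2}$.

*Proof of (7).* For a cell $Q'$ consider the martingale
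$$\pi_t=\big(\mathbb P(W_{Q'}=z\mid\mathcal F_t,W^{Q'})\big)_{z=1}^K .$$
For $Q\prec Q'$ put $d_{Q,Q'}=\|\pi_{\tau_Q}-\pi_{\sigma_Q}\|_1$, which vanishes unless $Q$ is active. Factor the two laws that define $\theta_Q$ into successive conditional laws, starting from the largest cell, and exchange the factors one at a time. This gives
$$\mathbb E\theta_Q\le2\sum_{Q'\succ Q}\mathbb E\,d_{Q,Q'},$$
where the factor $2$ accounts for the label $0$.

Let $\psi(\pi)=\sum_z(\pi(z)+1/K)\log(1+K\pi(z))$ on sub-probability vectors. Then $0\le\psi(\pi)\le Cn\ell\|\pi\|_1$. Its second derivative in a direction $a$ is
$$\sum_z\frac{a_z^2}{\pi(z)+1/K}\ge\frac12\|a\|_1^2 .$$
The intervals $[\sigma_Q,\tau_Q]$ of cells of equal length do not overlap. Optional stopping for the submartingale $\psi(\pi_t)$ thus gives, for every $j$,
$$\sum_{Q\prec Q',\ |Q|=2^{-j}|Q'|}\mathbb E\,d_{Q,Q'}^2\le4\,\mathbb E\psi(\pi_T)\le Cn\ell\,\mathbb E1_{Q'} .$$
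For given $Q$ and $j$ there is at most one such $Q'$. Hence Cauchy–Schwarz and (1) yield
$$\sum_Q|Q|\,\mathbb E\theta_Q\le C\sum_{j\ge L}2^{-j/2}(n\ell)^{1/2}\,T\beta^{-2}\le\beta^2T$$
when $C_0$ is large. $\square$

We next pass from the martingale inequality to a function with a concavity property. Doing so by means of an optimal expected payoff is Burkholder's method [3].

Call $G\subset\mathbb R^m$ *admissible* if it is finite, contains $0$, lies in the unit ball of $l_{q'}^m$ and has $\dim_p(G)\le n$. Put $\|u\|_G=\max_{g\in G}\langle u,g\rangle$. This function is convex, and $0\le\|u\|_G\le\|u\|_q$.

Given $\eta>0$, define the open set of states and a family of Euclidean norms by
$$\mathcal S=\{(u,w)\in\mathbb R^m\times\mathbb R^m:\ w_i>\eta/2,\ |u_i|<2w_i,\ \|w\|_q<4\},\qquad |a|_w^2=\sum_iw_i^{q-2}a_i^2 .$$
Fix $\tau>0$ with $k\tau^2\le(\eta/4)^q$. There are two kinds of moves.

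* A *raise* adds a vector with non-negative coordinates to $w$.
* A *step* replaces $u$ by $u+A\xi$. Here $\xi$ is a fresh uniform element of $\{-1,1\}^k$, and $A$ is an $m\times k$ matrix with $\tau^2|z|^2/2<|Az|_w^2<2\tau^2|z|^2$ for all $z\ne0$.

A *strategy* makes a bounded number of moves, each chosen according to the earlier signs, and never leaves $\mathcal S$. Let $V_G(u,w)$ be the supremum of $\mathbb E\|u_{\rm final}\|_G$ over the strategies starting at $(u,w)$.

**Lemma 2.** *For admissible $G$ we have $V_G(u,w)\le\|u\|_q+C\alpha$.*

**Proof.** Fix a strategy. For $i\le m$ and $\lambda\in2^{\mathbb Z}$, say that a step *uses* $(i,\lambda)$ if it is made while $\lambda\le w_i<2\lambda$. Let $\lambda y_{i\lambda}$ be the total increment of $u_i$ in these steps. They are consecutive, so $y_{i\lambda}$ is the final value of a martingale bounded by $8$. Since $w$ never decreases, the sum of $\lambda^q$ over all used pairs is at most $C$.

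Put $\omega=k\tau^2$. Each step adds at least $c\omega$ to the conditional expectation of $\sum\lambda^qy_{i\lambda}^2\le C$. Thus the expected number of steps is at most $C/\omega$. Let $K=\kappa^{-1/3}$. Stopping the strategy after $\lfloor K/\omega\rfloor$ steps changes the expected payoff by at most $C/K$, and we assume this has been done.

For $g\in G$,
$$\langle u_{\rm final}-u,g\rangle=\sum_{i,\lambda}\lambda^qy_{i\lambda}\,\tilde g_{i\lambda},\qquad \tilde g_{i\lambda}=\lambda^{1-q}g_i .$$
Truncating $\tilde g_{i\lambda}$ to $[-K,K]$ changes this sum by at most
$$8\sum_i|g_i|\sum_{\lambda^{q-1}<|g_i|/K}\lambda\le CK^{-1/(q-1)} .$$
The truncated value equals $\int_0^K(1[\tilde g_{i\lambda}>b]-1[-\tilde g_{i\lambda}>b])\,db$. For each $b$ and each sign, the indicators form, as $g$ varies, a class $\mathcal A$ of VC-dimension at most $n$ on the pairs $(i,\lambda)$. We show that for such a class and either choice of sign,
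$$\mathbb E\max_{h\in\mathcal A}\ \pm\sum_{i,\lambda}\lambda^qy_{i\lambda}h(i,\lambda)\le C\kappa K. \tag{8}$$

Arrange the steps in time as follows. Before a pair $(i,\lambda)$ is first used, list it as the point $x_s$ at $r_\lambda=\lceil\lambda^q/\omega\rceil\le2\lambda^q/\omega$ successive times. Give each step one unit of time, preceded by two idle units. At these times the points are arbitrary, and their rows in all the matrices are zero. A fixed total time $T\le CK/\omega$ is enough.

At the time $t$ of a step with matrix $A$, let the row of $A_t$ at every copy of a pair $(i,\lambda)$ used by that step be $\pm c\lambda^{q-1}/(\omega r_\lambda)$ times the $i$th row of $A$. All other rows, and all other matrices, are zero. For small $c$,
$$|A_tz|^2\le Cc^2\omega^{-1}|Az|_w^2\le|z|^2/k .$$
The coordinates of $\sum_tA_t\xi_t$ at the copies of $(i,\lambda)$ add up to $\pm c\,\omega^{-1}\lambda^qy_{i\lambda}$. So Lemma 1 gives (8).

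Integrating (8) over $b$, we obtain
$$V_G(u,w)\le\|u\|_q+C\big(K^{-1}+K^{-1/(q-1)}+\kappa K^2\big)\le\|u\|_q+C\alpha.\qquad\square$$

The next proof uses a function whose Hessian has positive trace on every $k$-plane. That such functions restrict topology is known from the theory of $k$-convex manifolds [18].

**Lemma 3.** *Let $P\subset\mathbb R^m$ be a polyhedron with $\dim P<m-k$, covered by finitely many open sets $O_j$, and let the sets $G_j$ be admissible. There is a continuous $v:P\to\mathbb R^m$ with $\|v(p)\|_q=1$ such that each $p\in P$ lies in some $O_j$ for which $\|v(p)\|_{G_j}\le C\sqrt\alpha$.*

**Proof.** We may suppose that $\alpha$ is smaller than a constant depending on $q$, since otherwise a constant $v$ will do. Take $\eta=\alpha m^{-1/q}$ and write $\bar u_i=(\eta^2+u_i^2)^{1/2}$. We work on the compact convex set
$$\mathcal K=\{(u,w):\ w_i\ge\eta,\ \bar u_i\le\tfrac32w_i,\ \|w\|_q\le3\}\subset\mathcal S .$$

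*A potential.* A strategy remains allowed from all nearby states, so $V_{G_j}$ is lower semicontinuous. It lies between $\|u\|_{G_j}$ and $8$. Concatenating strategies shows that it does not increase under a raise, and does not increase in expectation under a step.

Let $V_j$ be its convolution with an even smooth probability density supported in a small closed ball. Choose this ball independently of $\tau$, and so small that its shifts keep $\mathcal K$ inside $\mathcal S$, change $|\cdot|_w^2$ by a factor less than $2$, and change $u$ by at most $\alpha$ in $l_q^m$. On $\mathcal K$ the function $V_j$ is non-increasing in $w$. By convexity and Lemma 2,
$$V_j(u,w)\ge\|u\|_{G_j},\qquad V_j(0,\eta\mathbf 1)\le C\alpha. \tag{9}$$

Let $(u,w)\in\mathcal K$, and let $a_1,\dots,a_k$ be orthonormal for $|\cdot|_w$. For small $\tau$ the step $A=\tau(a_1,\dots,a_k)$ is allowed at all the shifted states, so $\mathbb EV_j(u+A\xi,w)\le V_j(u,w)$. The derivatives of $V_j$ are bounded independently of $\tau$. Taylor's formula therefore gives
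$$\sum_{i=1}^k\nabla_u^2V_j(a_i,a_i)\le O(\tau), \tag{10}$$
uniformly in the state and the frame.

Take a Lipschitz partition of unity $\phi_j$ on $P$ subordinate to the $O_j$, and put
$$D(u,w)=\sum_i\big(qw_i^{q-1}\bar u_i-(q-1)w_i^q\big),\qquad U(p,u,w)=\sqrt\alpha\,D(u,w)-\sum_j\phi_j(p)V_j(u,w).$$
Here $D$ is a smoothed form of the function commonly used to prove Doob's maximal inequality. Its Hessian in $u$ is positive definite on $\mathcal K$. By (10) we can fix $\tau$ so small that $\sum_i\nabla_u^2U(a_i,a_i)>0$ for all the frames above.

It follows that $\nabla_u^2U$ has at least $m-k+1$ positive eigenvalues. By compactness, that many of them exceed some fixed $b>0$ throughout $P\times\mathcal K$. For any $\Lambda>0$, the matrix
$$B=\nabla_u^2U-bI-\Lambda\,\nabla_uU(\nabla_uU)^{\top}$$
has at least $m-k$ positive eigenvalues.

*A direction of increase.* Suppose that $p\mapsto(u(p),w(p))\in\mathcal K$ is Lipschitz. The positive part $B_+(p)$ of the corresponding matrix is Lipschitz in $p$, and its $(m-k)$th largest eigenvalue is bounded away from zero.

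Cover $P$ by $O(r^{-\dim P})$ balls of radius $r$. For each ball, the vectors $z$ with $|z|\le1$ that are annihilated by $B_+(p)$ for some $p$ in it form a set of volume $O(r^{m-k})$. Since $\dim P<m-k$, letting $r\to0$ yields a vector $z$ with $B_+(p)z\ne0$ for all $p$. Then $a(p)=B_+(p)z/|B_+(p)z|$ is Lipschitz and $\langle Ba,a\rangle>0$. Consequently
$$\nabla_u^2U(a,a)>b,\qquad|\langle\nabla_uU,a\rangle|\le\Lambda^{-1/2}\max_{P\times\mathcal K}\|\nabla_u^2U\|^{1/2}. \tag{11}$$

*Iteration.* Start from $(u,w)=(0,\eta\mathbf1)$. In each round choose $a$ as above and replace $u$ by $u+sa$, where
$$s=s_0\min\{1,(2-\|w\|_q)_+\}.$$
Then replace each $w_i$ by $\max(w_i,\bar u_i)$. If $s_0>0$ is small enough, independently of $\Lambda$, the state stays in $\mathcal K$. It remains Lipschitz in $p$, and $\bar u\le w$ after each round.

For small $s_0$, (11) shows that the first replacement increases $U$ by at least $bs^2/4-O(\Lambda^{-1/2})$. The second does not decrease $U$, because $\partial D/\partial w_i=q(q-1)w_i^{q-2}(\bar u_i-w_i)$ and the $V_j$ are non-increasing in $w$.

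Fix a number of rounds $J$ with $Jbs_0^2/4>1+2\max|U|$. Then take $\Lambda$ so large that the $J$ error terms total at most $\alpha$. At the end $\|w(p)\|_q>1$ for every $p$, since otherwise all rounds at $p$ would have had $s=s_0$. Moreover $U\ge-C\alpha$ by (9). Thus
$$0\le\sum_j\phi_j(p)\|u(p)\|_{G_j}\le\sqrt\alpha\,D+C\alpha .$$
As $D\le\|w\|_q^q\le3^q$, the sum is at most $C\sqrt\alpha$. We also get $D\ge-C\sqrt\alpha$, and Hölder's inequality then gives $q\|\bar u\|_q\ge q-1-C\sqrt\alpha$. Hence $\|u\|_q\ge\|\bar u\|_q-\alpha\ge c$, and $v=u/\|u\|_q$ has the required property. $\square$

The last lemma is a controlled version of the classical engulfing argument of Stallings [19]. We give the proof in the form we need.

**Lemma 4.** *Let $2\le l\le m$, and let $P,Y\subset\mathbb R^m$ be polyhedra with $\dim P\le m-l$ and $\dim Y\le2l-4$. Let $\mathcal D$ be a finite family of Lipschitz functions on $\mathbb R^m$, and let $\epsilon>0$. Suppose that $\gamma:P\times[0,1]\to\mathbb R^m$ is continuous, that $\gamma(p,0)=p$ and $\gamma(p,1)\notin Y$, and that*
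$$d(\gamma(p,s))\le d(\gamma(p,t))+\epsilon\qquad(s\le t,\ d\in\mathcal D). \tag{12}$$
*Then there is a continuous $g:Y\to\mathbb R^m\setminus P$ with $d(g(y))\le d(y)+2\epsilon$ for all $y\in Y$ and $d\in\mathcal D$.*

**Proof.** *General position.* Triangulate $P$ finely and take a large integer $N$. Define functions $1=t_0\ge t_1\ge\dots\ge t_J=0$ on $P$, affine on simplices, by running cyclically through the vertices and lowering the value at one vertex by $1/N$ each time. The region between the graphs of $t_j$ and $t_{j-1}$ consists of simplices with a common vertical edge. Together these simplices triangulate $P\times[0,1]$.

Replace $\gamma$ by its affine interpolant on this triangulation. Then perturb the images of the vertices so that any $m+1$ or fewer are affinely independent. We may assume that (12) holds with $3\epsilon/2$ and that $\gamma(P\times\{1\})$ still misses $Y$. On the $j$th region, $\partial\gamma/\partial t$ is a constant vector $e_j\ne0$.

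The map $p\mapsto\gamma(p,0)-p$ has arbitrarily small supremum and Lipschitz constant. Extending it coordinatewise, we extend $\gamma(\cdot,0)$ to a homeomorphism $\psi$ of $\mathbb R^m$ arbitrarily close to the identity.

If two simplices have at most $m+1$ vertices between them, $\gamma$ is injective on their union. Otherwise their images affinely span $\mathbb R^m$, and so meet in dimension at most $2(m-l+1)-m$. Hence all points of $P\times[0,1]$ that share their image with another point lie in a polyhedron of dimension at most $m-2l+2$.

Call $\gamma(\{p\}\times[0,1])$ the *track* of $p$, and call the direction of decreasing $t$ downward. Let $\Sigma$ be the union of the tracks of all $p$ in the projection of that polyhedron, and let $W=\gamma(P\times[0,1])$. Every point of $W\setminus\Sigma$ has a unique preimage, and its whole track misses $\Sigma$. Since $\dim\Sigma+\dim Y<m$, an arbitrarily small translate $Y_0$ of $Y$ misses $\Sigma\cup\gamma(P\times\{1\})$.

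For $d\in\mathcal D$ define a continuous function on $W\setminus\Sigma$ by
$$\zeta_d(\gamma(p,t))=\max_{s\le t}d(\gamma(p,s)).$$
It does not increase downward along tracks. By Tietze's theorem it extends continuously to $\mathbb R^m\setminus\Sigma$ with $0\le\zeta_d-d\le3\epsilon/2$.

*Pushing along the tracks.* Put $K_j=\Sigma\cup\gamma(\{t\ge t_j(p)\})$. Then $Y_0$ misses $K_0$, and $K_J=W$. The set $K_j\setminus K_{j-1}$ is a disjoint union of half-open segments of tracks. They are parallel to $e_j$, and their upper ends lie in $K_{j-1}$.

Suppose that a compact set $Y_{j-1}$ misses $K_{j-1}$. Join every point of $Y_{j-1}\cap K_j$ to the lower end of its segment. The union $Z$ of these pieces is compact and misses $K_{j-1}$. Take a smooth $\chi\ge0$ equal to $1$ on $Z$, with support close to $Z$ and disjoint from $K_{j-1}$. Let $Y_j$ be the image of $Y_{j-1}$ under the flow of $-\chi e_j$ for time $2$.

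Each point that starts on one of the segments leaves it through the lower end. No point can enter a segment, since it would have to pass through the upper end, which the flow fixes. Therefore $Y_j$ misses $K_j$.

Every non-constant trajectory is a segment of direction $-e_j$ in the support of $\chi$. As the support shrinks to $Z$, any limit of such segments lies in $Z$. This limit avoids the upper ends, so it runs downward within a single track. By compactness we can therefore choose $\chi$ so that the flow increases every $\zeta_d$ by as little as we wish.

Let $g$ be the composition of the translation, the $J$ flows and $\psi^{-1}$. Since $Y_J$ misses $W\supset\psi(P)$, the set $g(Y)$ misses $P$. All the small errors can be made to total less than $\epsilon/2$, which gives the stated bound. $\square$

**Proof of Theorem 1.** We first treat $L_q=l_q^m$. Normalize $R=1$, suppose that $\varepsilon<1/4$, and put $d_h(x)=\min(\|x-h\|_q,2)$ for $h\in H$. The lemmas will be applied with $n+1$ in place of $n$.

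*Halving the dimension.* Let $k<m$, with $\kappa$ sufficiently small, and let $Y$ be a polyhedron with $\dim Y\le2k-2$ and $dist(Y,H)\le3/2$. We claim that $Y$ can be mapped continuously into the $k$-skeleton of an arbitrarily fine cubical grid so that every $d_h$ increases by at most
$$\epsilon_k=C\kappa^{1/(6q^2)} .$$
As in the deformation theorem of Federer and Fleming [8], the main task is to avoid the dual skeleton. Fix a small $s>0$ and a cube containing the closed $2$-neighborhood of $H$. Let $P$ consist of the points of this cube with at least $k+1$ coordinates in $s(\mathbb Z+\frac12)$. Then $\dim P\le m-k-1$.

Let $\mathcal J(x)_i=|x_i|^{q-1}\operatorname{sgn}x_i$. Cover $P$ by finitely many small open balls $O_j$ with centers $p_j$. The sets
$$G_j=\{0\}\cup\{8^{1-q}\mathcal J(h-p_j):\ h\in H,\ \|h-p_j\|_q\le8\}$$
are admissible. Lemma 3 and the continuity of $\mathcal J$ give a continuous field $v$ with $\|v\|_q=1$ and
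$$\langle v(p),\mathcal J(h-p)\rangle\le C\sqrt\alpha\qquad(p\in P,\ h\in H,\ \|h-p\|_q\le7).$$

Put $\gamma(p,t)=p+5t\,v(p)$. If $\|h-p\|_q>7$, then $d_h=2$ on the track of $p$. Otherwise the convex function $t\mapsto\|\gamma(p,t)-h\|_q^q$ has derivative at least $-C\sqrt\alpha$ at $0$, and hence on all of $[0,1]$. With $\epsilon=(C\sqrt\alpha)^{1/q}<1/4$ we get
$$\|\gamma(p,t')-h\|_q\le\|\gamma(p,t)-h\|_q+\epsilon\qquad(t'\le t).$$
In particular,
$$5\le\|p-h\|_q+\|\gamma(p,1)-h\|_q\le2\|\gamma(p,1)-h\|_q+\epsilon .$$
In both cases $d_h(\gamma(p,1))=2$, so $\gamma(p,1)\notin Y$.

Lemma 4, with $l=k+1$, now gives a map $g:Y\to\mathbb R^m\setminus P$ that increases each $d_h$ by at most $2\epsilon$. Its image lies in the cube. By compactness there is $s'\in(0,s/2)$ such that no point of $g(Y)$ has more than $k$ coordinates within $s'$ of $s(\mathbb Z+\frac12)$.

Apply to every coordinate a continuous non-decreasing function which rounds to the nearest point of $s\mathbb Z$ outside this $s'$-neighborhood. This sends $g(Y)$ into the $k$-skeleton of the grid and moves points by at most $sm^{1/q}$. For small $s$ the claim follows.

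*Iteration.* Let $k_0=\lceil C_1n^2\log^6(2n)\rceil\ge4$ and $k_{j+1}=2k_j-2$. Then $2^{j-1}k_0\le k_j\le2^jk_0$, and so
$$\sum_{j\ge0}\epsilon_{k_j}\le C\Big(\frac{n\log^3k_0}{\sqrt{k_0}}\Big)^{1/(6q^2)}<\varepsilon$$
if $C_1=C_1(q,\varepsilon)$ is large.

Take the least $j$ with $k_j\ge m$, and start from a finite union of small cubes which meet and cover $F$. Apply the claim successively with $k=k_{j-1},\dots,k_0$. After each application, let the next polyhedron be the union of the $k$-faces of the grid which meet the image. With fine enough grids, all these polyhedra stay within $3/2$ of $H$.

The composition $\Phi$ maps $F$ into a polyhedron of dimension at most $k_0$, and $d_h(\Phi(f))\le d_h(f)+\varepsilon$. When $\|f-h\|_q\le1$ the right side is less than $2$, so this is the asserted inequality.

*General measure spaces.* Let $\delta>0$, and consider $H$ together with a finite $\delta/4$-net of $F$. Choose a set of finite measure on which these functions are bounded and outside which they have small norm. Cut it into finitely many pieces on which they all oscillate very little, and discard the null pieces.

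We obtain disjoint sets $X_1,\dots,X_m$ and points $x_i\in X_i$ with two properties. First, the contraction $E$ which averages over each $X_i$ and vanishes elsewhere satisfies $\|Ef-f\|_q\le\delta$ on $F$. Second, the functions $h'=\sum_ih(x_i)1_{X_i}$ satisfy $\|h'-h\|_q\le\delta$ for $h\in H$.

The class of the $h'$ has pseudo-dimension at most $n$. Rescaling coordinates identifies the step functions isometrically with $l_q^m$ and preserves the pseudo-dimension. Apply the case already proved to $E(F)$ and this class, with radius $R+2\delta$ and tolerance $\varepsilon/2$. For small $\delta$, composing with $E$ proves the theorem. $\square$

### 4.2. Proof of Theorem 2

Let $1<q<\infty$ and $R>\rho_n(F,L_q)$. By compactness there is a finite $H$ with $\dim_p(H)\le n$ and $dist(F,H)\le R$. The map of Theorem 1 then satisfies $\|\Phi(f)-f\|_q\le(2+\varepsilon)R$ on $F$.

Its target is a polyhedron of dimension $k\le C(q,\varepsilon)n^2\log^6(2n)$, which has an embedding $\iota$ in $\mathbb R^N$ for every $N\ge2k+1$. The polyhedron lies in a finite-dimensional subspace, so $\iota^{-1}$ extends to a continuous $M:\mathbb R^N\to L_q$. Take $S=\iota\circ\Phi$ and let $R$ decrease to $\rho_n(F,L_q)$.

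For $q=1$, let $\Gamma f$ be the indicator of
$$\{(x,y)\in X\times\mathbb R:\ 0\le y<f(x)\ \text{ or }\ f(x)\le y<0\}.$$
Then $\|\Gamma f-\Gamma h\|_2^2=\|f-h\|_1$ and $\dim_p(\Gamma H)\le\dim_p(H)$. Thus $\Gamma F$ is compact in $L_2(X\times\mathbb R)$, and $\rho_n(\Gamma F,L_2)^2\le\rho_n(F,L_1)$.

The function $\theta(t)=t^2/(t^2+(1-t)^2)$ satisfies $|\theta'(t)|\le C|t|$, and $|\theta(t)-b|\le2(t-b)^2$ for $b\in\{0,1\}$. Hence
$$(\Psi u)(x)=\int_{\mathbb R}\operatorname{sgn}(y)\,\theta(u(x,y))\,dy$$
defines a continuous map $\Psi:L_2(X\times\mathbb R)\to L_1$ with $\|\Psi u-f\|_1\le2\|u-\Gamma f\|_2^2$. By the case $q=2$,
$$a_N(F,L_1)\le2a_N(\Gamma F,L_2)^2\le2(2+\varepsilon)^2\rho_n(F,L_1).$$
Decreasing $\varepsilon$ completes the proof. $\square$

### 4.3. Proof of Corollary 1

Let $F_0\subset F$ be the image of $\varphi$, which is compact. For any continuous $S:F_0\to\mathbb R^N$, the Borsuk–Ulam theorem gives a point $z$ with $S(\varphi(z))=S(\varphi(-z))$. These two functions receive the same approximant, so $a_N(F_0,L_q)\ge r$. Theorem 2 with $\varepsilon=1$ gives $\rho_n(F,L_q)\ge\rho_n(F_0,L_q)\ge r/9$. $\square$

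### 4.4. Proof of Corollary 2

Choose a finite $H_0\subset H$ whose convex hull $F_0$ satisfies $dist(F,F_0)\le\varepsilon/2$. Apply Theorem 1 to $F_0$ and $H_0$ with $R=2$ and a tolerance $\delta\le1$. For all $f\in F_0$ and $h\in H_0$,
$$\|\Phi(f)-h\|_2^2-\|f-h\|_2^2\le12\delta .$$
Write $f=\sum_h\lambda_hh$ as a convex combination and average this inequality with the weights $\lambda_h$. The left side becomes $\|\Phi(f)-f\|_2^2$. Choose $\delta$ with $12\delta\le\varepsilon^2/4$, precede $\Phi$ by the continuous metric projection onto $F_0$, and parametrize the polyhedron as in Section 4.2. $\square$
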